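# Very good regularity gives gradient descent the implicit bias of SGD: catapult, balancing, and sparse recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Xu, Zhao and Tao (2023) proposed that the growth exponent of the objective, its degree of regularity, decides whether a large learning rate produces an implicit bias. Their theory has two parameters and one data point. We show that with many data points the degree also decides *which* bias is produced, with a transition at degree $1/2$.

We treat any $C^3$ network near a global minimum with nonsingular tangent kernel, and a per-sample loss of degree $a\in(0,1)$. The algorithm is full-batch gradient descent, without added noise, at a constant learning rate far above the stability limit. Its step lengths obey a power law of index $1/(1-a)$. The interaction between different samples vanishes asymptotically if and only if $a\le 1/2$. In that range every conserved quantity of gradient flow drifts as it would under updates of batch size one.

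On diagonal linear networks with $\pm1$ features, gradient descent consequently travels from any unbalanced interpolating solution toward one of minimum $\ell_1$ norm. It recovers $s$-sparse vectors from $O(s\log d)$ samples without small initialization, and it can raise the sharpness by an arbitrarily large factor. Recovery fails for the absolute loss. The proofs rest on a Harnack inequality for the occupation measure of the chaotic dynamics.

## 1 Introduction

Gradient descent (GD) with a large learning rate and stochastic gradient descent (SGD) are both said to prefer flat minima, but in different senses. Near its stability limit, GD oscillates along the top eigenvector of the Hessian and lowers the top eigenvalue, called the sharpness (Cohen et al., 2021; Damian et al., 2023). SGD with label noise lowers the *trace* of the Hessian (Blanc et al., 2020; Li et al., 2022).

The difference matters for generalization. On diagonal linear networks the second bias recovers sparse signals (Li et al., 2022), while large full-batch steps can hinder recovery (Even et al., 2023).

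Wang et al. (2023) brought in another variable, the shape of the objective. They compared functions $F(xy)$ that share their minimizers and their sharpness there, but differ in the growth exponent $\mathrm{dor}(F)$. They proved edge of stability and balancing for every degree in $(0,1]$. With one data point, however, the Hessian at a minimizer has rank one, so its trace equals its top eigenvalue and the two biases cannot be told apart. They left the multivariate case open, suggested that regularity may affect generalization, and conjectured that Sobolev regularity is the underlying factor. This leads to our question:

> *With many data points, when and why does the regularity of the loss change which implicit bias GD has?*

Our answers, at a high level, are as follows.

- **About 'when'.** There is a transition inside the family of Wang et al., at $\mathrm{dor}=1/2$. At or below this value, the steps that carry the implicit bias involve one sample at a time, although every step uses the whole data set. Between $1/2$ and $1$ this is false. The threshold has a Sobolev meaning: $a\le1/2$ exactly when $|z|^a\notin H^1_{\rm loc}$.

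- **About 'why'.** The tails of our losses are concave, so GD expands distances between residual vectors and spreads the residuals evenly across zero. A residual that lands at $z$ causes a step of size about $|z|^{a-1}$. The second-order effect of one sample is therefore governed by $\int|z|^{2a-2}dz$, and that of a pair by $(\int|z|^{a-1}dz)^2$. Near zero the second quantity is always finite. The first diverges exactly when $a\le1/2$.

Proving the even spreading is the main difficulty. The dynamics is deterministic, its expansion is nonuniform, the map folds at the inflection points of the loss, and the tangent kernel changes during training.

★ **Main contributions.**

- We derive the exact power-law index of the catapults of deterministic GD, for networks of any depth and any number of samples (Theorem 4).
- We prove the transition at degree $1/2$ and the resulting balancing law (Theorem 5, Corollary 6).
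- We prove that full-batch GD with a constant learning rate approximately solves basis pursuit from any unbalanced interpolating solution (Theorem 7), and that this fails at degree one (Proposition 8).
- We prove a Harnack inequality for GD on which the positive results rest (Theorem 9).

Section 2 gives background, and Section 3 defines the losses and the regime. Sections 4 and 5 treat catapult and balancing. Section 6 states the equidistribution results behind them, and Section 7 discusses limitations. All proofs are in the appendix.

## 2 Background

### 2.1 Related works on large learning rate phenomena

★ *Edge of stability.* Beyond Wang et al. (2023), rigorous analyses of scalar products include Ahn et al. (2023) and Gan (2026). Arora et al. (2022), Damian et al. (2023), MacDonald et al. (2025), and MacDonald and Vidal (2026) treat higher dimensions. These works concern oscillations close to period two, which reduce the sharpness. Our regime is chaotic.

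★ *Balancing and sparsity.* Wang et al. (2022) proved that large steps balance the factors of a matrix factorization. On diagonal linear networks, gradient flow finds the minimum $\ell_1$ solution from small initialization (Woodworth et al., 2020). Label noise removes the need for small initialization (HaoChen et al., 2021; Li et al., 2022).

The closest work to Theorem 7 is Even et al. (2023). They describe (S)GD as mirror descent with a potential determined by the accumulated squared gradients, and attribute the advantage of SGD to the uniformity of this sum across coordinates. We use their description. What is new is that full-batch GD can produce this uniformity by itself. Sanyal et al. (2026) improve recovery at large learning rates by modifying the algorithm.

★ *Chaos.* Kong and Tao (2020) showed that GD behaves stochastically when the objective has a rapidly oscillating component. Lim et al. (2022) obtained heavy-tailed limits by perturbing GD with an external chaotic map. Chen et al. (2023) and Liang and Montúfar (2025) study chaos in quadratic models. To our knowledge, neither the threshold $1/2$ nor the sparse recovery result below was known.

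### 2.2 Notations

Let $G=(G_1,\dots,G_n):\mathbb R^P\to\mathbb R^n$ be a $C^3$ map, where $G_i(\theta)$ is the output of the network on sample $i$ minus its label. Write $J=DG$, and let $K=JJ^\top$ be the tangent kernel. Fix $\theta_*$ with $G(\theta_*)=0$ and $K(\theta_*)\succ0$. Scalar functions act on vectors coordinatewise, and $|\cdot|$ is the Euclidean norm.

All limits are taken as the parameter $\sigma$ below tends to zero. We write $A\lesssim B$ for $A\le cB$, and $A\asymp B$ when both directions hold. The constants $c$ may depend on all fixed quantities, but not on $\sigma$, the iteration number, or the initial point. The letter $\varepsilon$ denotes a fixed positive exponent that may decrease from line to line.

### 2.3 Learning rate in gradient descent

For a loss $\ell$ with derivative $\psi=\ell'$ and a scale $\sigma>0$, consider
$$f(\theta)=\sum_{i=1}^n\ell\big(G_i(\theta)/\sigma\big).$$
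Given a learning rate $h$, set $\eta=h/\sigma$ and $C=h/\sigma^2$. With $g_k=G(\theta_k)$, $J_k=J(\theta_k)$ and $K_k=K(\theta_k)$, GD reads
$$\theta_{k+1}=\theta_k-J_k^\top b_k,\qquad b_k=\eta\,\psi(z_k),\qquad z_k=g_k/\sigma .$$
Thus $b_{k,i}$ is the weight of sample $i$ in step $k$.

We take $h=\sigma^\gamma$ with $1<\gamma<2$, so that $\eta\to0$ and $C\to\infty$. For smooth $\ell$, the number $C$ is a constant multiple of the ratio of $h$ to the stability limit at $\theta_*$. For a network that is homogeneous of degree two, shrinking $\sigma$ is equivalent to scaling up the weights and labels.

The point $\theta_0$ is uniform in the ball of radius $\eta$ around $\theta_*$. **This is the only randomness.** We measure progress by
$$\tau_k=\sum_{j<k}|b_j|^2,\qquad k_*=\min\{k:\tau_k\ge\tau\},$$
where the horizon $\tau>0$ is fixed. Both quantities are observable during training.

## 3 Degrees of regularity

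### 3.1 A family of losses with degree below one

**Definition 1.** A *loss of degree* $a\in(0,1)$ is an even function $\ell$ that is $C^3$ on $[0,\infty)$, has $\psi>0$ on $(0,\infty)$, and satisfies
$$\psi(z)\asymp z^{a-1},\qquad-\psi'(z)\asymp z^{a-2},\qquad|\psi''(z)|\lesssim z^{a-3}$$
for large $z$. In addition, it is of one of two types.

- *Smooth type:* $\ell\in C^3(\mathbb R)$, $\psi'(0)>0$, and all zeros of $\psi'$ are simple.
- *Corner type:* $\psi(0+)>0$ and $\psi'<0$ on $[0,\infty)$. We set $\psi(0)=\psi(0+)$.

Such a loss has $\mathrm{dor}(\ell)=a$. The loss $(1+z^2)^{a/2}$ is of smooth type, and $(1+|z|)^a$ is of corner type.

The family of Wang et al. (2023),
$$\ell(z)\propto\big(\log(1+e^z)+\log(1+e^{-z})\big)^a,$$
is of smooth type. Indeed, with $s=\sinh^2(z/2)$, its second derivative is a positive function times $\log2+\frac12\log(1+s)-(1-a)s$. This expression is concave in $s$ and positive at $0$, so its only root is simple.

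Throughout we assume
$$\frac{4-2a}{3-a}<\gamma<\frac43\quad\text{(smooth type)},\qquad\frac{4-2a}{3-a}<\gamma<2\quad\text{(corner type)}.\tag{1}$$
Both ranges are nonempty for every $a$. Writing $\eta^{-2}=C^\beta$, condition (1) says that $\beta>1-a$, and also $\beta<1$ for the smooth type.

Four scales will appear:
$$R=C^{1/(2-a)},\qquad T=C^{1-a},\qquad M=\int_0^R\psi^2,\qquad\nu=\frac1{\eta^2M}.$$
A residual of size $R$ causes a step of size about $R$. The time $T$ is that needed to return from the largest catapult. The integral $M$ has order $1$, $\log R$, or $R^{2a-1}$, according as $a<1/2$, $a=1/2$, or $a>1/2$.

### 3.2 The neural network

Our results hold for as long as the tangent kernel stays nonsingular.

**Definition 2.** The horizon $\tau$ is *admissible* if there is a compact set $\Omega$, with $K\succ0$ on $\Omega$, such that the following holds for small $\sigma$. Every trajectory with $|\theta_0-\theta_*|\le2\eta$ satisfies $\theta_k\in\Omega$ whenever $\tau_k\le2\tau$.

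**Proposition 3.** *For every $G$ and $\theta_*$ as above, every sufficiently small $\tau>0$ is admissible.*

For the diagonal networks of Section 5, every $\tau$ is admissible. From now on $\tau$ is admissible.

## 4 Catapult

GD is repeatedly thrown away from the set of minimizers and then returns. The first theorem gives the sizes of these catapults.

**Theorem 4 (Catapult).** *Let $0<a<1$. Then $|G(\theta_k)|\lesssim\eta$ for all $k\le k_*$, and $k_*\le C^{O(1)}$ with probability tending to one. There are $\varepsilon,t_0>0$ such that, uniformly for $C^{-\varepsilon}\le t\le t_0$,*
$$\mathbb E\,\#\{k<k_*:|\theta_{k+1}-\theta_k|>t\eta\}\asymp\nu\,t^{-1/(1-a)}.$$

The tail index $1/(1-a)$ crosses $2$ at $a=1/2$. To see the effect of this, consider the matrix $\sum_{k<k_*}b_kb_k^\top$, whose trace is $\tau+o(1)$ when $k_*<\infty$. Its off-diagonal part is bounded by the *interaction*
$$\mathcal I=\sum_{k<k_*}\sum_{i\ne l}|b_{k,i}\,b_{k,l}|.$$
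Any method with batch size one has $\mathcal I=0$. An oscillation along a generic eigenvector has $\mathcal I\asymp1$.

**Theorem 5 (One sample at a time).** *Let $n\ge2$. Then*
$$\mathbb E\,\mathcal I\lesssim C^{-\varepsilon}\ \text{ if }a<\tfrac12,\qquad\mathbb E\,\mathcal I\lesssim\frac1{\log C}\ \text{ if }a=\tfrac12,\qquad\mathbb E\,\mathcal I\asymp1\ \text{ if }\tfrac12<a<1 .$$

No orthogonality of the data is assumed. The kernel may be any positive definite matrix, and a catapult of one sample generally displaces all the residuals.

## 5 Balancing

Balancing is the drift of quantities that gradient flow conserves, such as $x^2-y^2$ for $F(xy)$. Call $\Phi\in C^3$ *conserved* if $J\nabla\Phi\equiv0$. Taylor expansion (Appendix B.4) gives
$$\Phi(\theta_{k+1})-\Phi(\theta_k)=-\frac14\sum_{i,l}b_{k,i}b_{k,l}\,(\nabla\Phi\cdot\nabla K_{il})(\theta_k)+O(|b_k|^3).\tag{2}$$
When $b_k$ is a top eigenvector of $K$, this is descent on the sharpness. Theorem 5 yields a different law.

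**Corollary 6 (Balancing).** *Let $a\le1/2$ and let $\Phi$ be conserved. Then*
$$\sup_{k\le k_*}\Big|\Phi(\theta_k)-\Phi(\theta_0)+\frac14\sum_{j<k}\sum_ib_{j,i}^2\,(\nabla\Phi\cdot\nabla K_{ii})(\theta_j)\Big|\longrightarrow0\quad\text{in expectation.}$$

Along every conserved quantity, GD therefore descends a weighted trace of $K$. With equal weights this is the regularizer of label-noise SGD.

The weights are irrelevant for the following multivariate version of $F(xy)$, the diagonal linear network. Let $X\in\{\pm1\}^{n\times d}$ have rank $n$, let $u\in\mathbb R^n$, and put
$$\theta=(x,y)\in\mathbb R^d\times\mathbb R^d,\qquad w=x\odot y,\qquad G(\theta)=Xw-u .$$
Let $\bar w$ minimize $\|w\|_1$ subject to $Xw=u$. This problem is called basis pursuit.

**Theorem 7 (Sparse recovery).** *Let $a\le1/2$, and let $\theta_*=(x_*,y_*)$ be any global minimizer with $|x_{*,j}|\ne|y_{*,j}|$ for all $j$. Then every $\tau$ is admissible. There is a constant $c_0$, independent of $\tau$, such that the following holds with probability tending to one. We have $k_*\le C^{O(1)}$, and for all $k\le k_*$ and all $j$,*
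$$|Xw_k-u|\lesssim\eta,\qquad|x_{k,j}^2-y_{k,j}^2|=e^{-\tau_k+o(1)}|x_{*,j}^2-y_{*,j}^2|,\qquad\|w_k\|_1\le\|\bar w\|_1+\frac{c_0}{\tau_k}.$$
*If $\bar w$ is unique, then also $|w_k-\bar w|\le c_0/\tau_k$.*

The conclusion fails at the endpoint $a=1$ of the family $(1+|z|)^a$.

**Proposition 8 (No sparse recovery).** *Let $\ell(z)=1+|z|$ and $u=(1,1,1)$. Let $X$ have columns $(1,1,1)$, $(-1,1,1)$, $(1,-1,1)$, $(1,1,-1)$, so that $\bar w=(1,0,0,0)$ is unique. There is an absolute constant $\delta>0$ with the following property.*

*Fix $\tau'>0$ and a minimizer with $0<|x_{*,j}^2-y_{*,j}^2|<\delta$ for all $j$. If $\tau$ is large enough, and then $\eta$ small enough, every trajectory with $|\theta_0-\theta_*|\le\eta$ has $|w_k-\bar w|>\delta$ at some $k\le k_*$ with $\tau_k\ge\tau'$.*

★ **Example implications of the general theory.**

- *Regularity affects generalization.* Let $X$ have independent uniform signs, with $c\,s\log(ed/s)\le n\le d/2$ for a large absolute constant $c$. With high probability $X$ has rank $n$, and every $s$-sparse vector is the unique basis pursuit solution for its own labels (Candès and Tao, 2005; Baraniuk et al., 2008). By Theorem 7, GD recovers it to any prescribed accuracy, even when started at a dense solution with large test error.

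- *A large learning rate can lead to much sharper minima.* Let the columns of $X$ be all $d=2^{n-1}$ sign vectors with first entry $+1$. Let $u=\mathbf 1$ be the first column. Any solution satisfies $n=\mathbf 1\cdot Xw\le n|w_1|+(n-2)\sum_{j>1}|w_j|$, so $\bar w=(1,0,\dots,0)$ is unique.

  At a balanced point, $K=2X\,\mathrm{diag}(|w_j|)X^\top$. For the dense solution $w=X^\top\mathbf 1/d$, Cauchy–Schwarz gives
  $$\lambda_{\max}(K)=2\max_{|e|=1}\mathbb E_\xi\,|\xi\cdot\mathbf 1|(\xi\cdot e)^2\le2\sqrt{3n},$$
  where $\xi$ is a uniform sign vector. At $\bar w$ we have $\lambda_{\max}(K)=2n$.

  Now take a smooth loss with $a\le1/2$, a nearly balanced factorization of the dense solution, and a large $\tau$. GD then ends next to a minimizer that is at least $\sqrt n/2$ times sharper than the one it left. For SGD, a sharpening effect was found by Xu et al. (2026).

## 6 Equidistribution

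We now make precise the claim that the residuals are spread evenly.

Let $Z$ be the set where the GD map can fold or jump. For the smooth type, $Z=\{\psi'=0\}$ and we set $q=2$. For the corner type, $Z=\{0\}$ and we set $q=1$. By (1) we can choose $p\in(0,1)$ and $\beta'$ with $p\beta'>\beta$ and $(q-1)\beta'<1$. Put $\zeta_*=C^{-\beta'}$ and $L=\lceil T\log^2C\rceil$, and define
$$\zeta_k=\min\Big\{1,\min_i\mathrm{dist}(z_{k,i},Z)\Big\},\qquad\varrho_k=\min\Big\{R,\min_{\max(0,k-L)\le j<k}\frac{C\zeta_j^q}{\log C}\Big\}.$$
The number $\varrho_k$ is the scale on which $z_k$ will be shown to be spread. Call step $k$ *regular* if $\varrho_k=R$.

We use nested sets of initial conditions. For $m\in\mathbb R$, let $s_m=1+\frac1{10}\tanh m$. For $\rho\in\{R,R/2,R/4,\dots\}$, define the open sets
$$E_k(m)=\{\theta_0:\ |\theta_0-\theta_*|<s_m\eta,\ \ \tau_k<s_m\tau,\ \ \zeta_j>\zeta_*/s_m\text{ for all }j<k\},$$
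$$E_k(m,\rho)=\{\theta_0\in E_k(m):\ \rho/(2s_m)<\varrho_k<3s_m\rho/2\}.$$
As $\rho$ varies, the latter sets cover each point of $E_k(m)$ once or twice. Regular steps belong to the set with $\rho=R$ and to no other.

Normalize volume so that the ball of radius $\eta$ has mass one. Define the occupation measure
$$\mu_m(B)=\sum_{k\ge0}\mathrm{vol}\{\theta_0\in E_k(m):z_k\in B\},$$
and define $\mu_{m,\rho}$ in the same way from $E_k(m,\rho)$. The constraint on $\tau_k$ gives
$$\int|\psi(z)|^2d\mu_m\lesssim\eta^{-2}.\tag{3}$$

**Theorem 9 (Harnack inequality).** *The measures $\mu_{m,\rho}$ have densities $\pi_{m,\rho}$. For fixed $m$ and $A$, uniformly in $\rho$,*
$$\pi_{m,\rho}(z)\lesssim\pi_{m+1,\rho}(z')\qquad\text{whenever }|z-z'|\le A\rho .$$

The next result shows that irregular steps are negligible. Let
$$\mathcal B_m=\sum_k\int_{E_k(m)}\mathbf 1_{\{\varrho_k<R\}}\,(1+\varrho_k^{-p})\big(|\psi(z_k)|^2+T^{-1}\big)\,d\theta_0 .$$
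Let $\mathcal X_m$ be the set of $\theta_0\in E_0(m)$ for which $\zeta_k\le\zeta_*/s_m$ at some $k$ with $\tau_k<s_m\tau$.

**Proposition 10.** *For fixed $m$ and $A$:*

1. *Each one-dimensional marginal density $\pi^i_{m,R}$ is $\lesssim\nu$ on $[-AR,AR]$.*
2. *$\mathcal B_m\lesssim\nu C^{-\varepsilon}$, and $\mathrm{vol}(\mathcal X_m)\lesssim\nu\eta^2C^{-\varepsilon}\lesssim C^{-\varepsilon}$.*
3. *$\mu_m(\mathbb R^n)\le C^{O(1)}$, and $\int|\psi|^2d\mu_{m,R}\asymp\eta^{-2}$.*

## 7 Discussions

★ **Scope of the regime.** The theorems are asymptotic for a fixed network and data set, and we do not track how small $\sigma$ must be in terms of $n$. GD starts near a global minimizer and is stopped at $k_*$. We do not claim that it converges. The upper bound $\gamma<4/3$ is used only to control returns to the folds of a smooth loss, and we do not know whether it is necessary.

★ **What is not determined.** We do not identify the sample weights in Corollary 6, or the drift in directions that conserved quantities do not detect. Theorem 5 is sharp, but whether Theorem 7 fails for $1/2<a<1$ remains open.

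★ **Comparison between our analysis techniques and existing ones.** For a linear model and the loss $\log|z|$, GD is Boole's transformation (Adler and Weiss, 1973) or its multidimensional analogue (Aomoto and Forrester, 2000). This suggested that concave tails make GD tractable.

Bounded distortion (Rényi, 1957) and the exclusion of close returns to a critical set (Benedicks and Carleson, 1985) are classical ideas. The norms in Lemma 11 adapt those used for the Skorokhod problem by Dupuis and Ishii (1991) and Dupuis and Ramanan (1999). The summability in (12) is akin to that of relaxed projections (Güntürk and Thao, 2019). Our contribution is to combine these ideas for the full nonlinear network, with a moving kernel, and to deduce the implicit bias without a mixing rate or an averaging theorem.

# Appendix

## A Preparation for proofs

Definition 1 has the following consequences.

- We have $|\psi(z)|\lesssim\min\{1,|z|^{a-1}\}$, so $|b_k|\lesssim\eta$ and $\ell$ is $a$-Hölder.
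- We have $z\psi(z)\gtrsim z^2(1+|z|)^{a-2}$.
- On bounded sets, $|\psi'(z)|\gtrsim\mathrm{dist}(z,Z)^{q-1}$.
- There is $\bar\zeta\in(0,1)$ such that $|\psi|\gtrsim1$ within distance $\bar\zeta$ of the finite set $Z$.

Since $\beta>1-a$ and $R\sqrt T\le C$,
$$\eta\sqrt T\to0,\qquad\sigma TR\to0.\tag{4}$$
On compact sets, Taylor expansion gives
$$g_{k+1}=g_k-K_kb_k+O(|b_k|^2),\qquad K_{k+1}=K_k+O(|b_k|).\tag{5}$$

**Lemma 11 (Adapted norms).** *Let $K$ range over a compact set of positive definite matrices. There are $\delta>0$ and norms $N_K,N_K^*$ on $\mathbb R^n$, uniformly equivalent to $|\cdot|$, that change by a factor at most $1+c\|K-K'\|$ when $K$ is replaced by $K'$. They have the following properties.*

*(a) If $g\ne0$, $|b|\le\delta|g|$, and $b_ig_i\ge0$ for all $i$, then*
$$N_K(g-Kb)\le N_K(g)-\delta\min\{|b_i|:|g_i|\ge\delta|g|\}.$$

*(b) If $D$ is diagonal with no entry in $(-1/\delta,0)$, then for every $v$,*
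$$N_K^*(v+KDv)\ge N_K^*(v)+\delta|Dv|.$$

*Proof.* Use the inner product $\langle v,v'\rangle=v^\top K^{-1}v'$ and its norm $\|\cdot\|$. For $S\subset\{1,\dots,n\}$, let $P_S$ be the orthogonal projection onto $\{v:v_i=0\text{ for }i\in S\}$. For a small $\kappa>0$, put $e_0=0$ and $e_s=\kappa^{n-s}$ for $1\le s\le n$. Define
$$N_K(v)^2=\max_S(1+e_{|S|})\|P_Sv\|^2,\qquad N_K^*(v)=\max_{N_K(v')=1}\langle v,v'\rangle .$$
Equivalence and Lipschitz dependence hold because $P_S$ and the inner product are smooth in $K$.

Let $v\neq0$ and let $S$ attain the maximum. Put $s=|S|$ and $\xi=P_Sv$. Comparing $S$ with $\emptyset$ gives $\|v-\xi\|^2\le e_s\|\xi\|^2$. For $i\notin S$, comparing $S$ with $S\cup\{i\}$ gives
$$c\,\xi_i^2\ge\|\xi-P_{S\cup\{i\}}\xi\|^2\ge\tfrac14e_{s+1}\|\xi\|^2 .$$
For small $\kappa$ it follows that $|v_i-\xi_i|\le|\xi_i|/2$. The subgradients of $N_K$ at $v$, taken in this inner product, are convex combinations of positive multiples of such vectors $\xi$. Hence there is $\delta_0>0$ such that every subgradient $\xi$ at $v\ne0$ satisfies
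$$\xi_i\ne0\quad\Longrightarrow\quad\xi_iv_i>0\ \text{ and }\ |v_i|\ge\delta_0|v|.\tag{6}$$

(a) Let $\xi$ be a subgradient at $g-Kb$. Then $N_K(g)\ge N_K(g-Kb)+\xi\cdot b$. For small $\delta$, (6) shows that $\xi_i\ne0$ implies $\xi_ig_i>0$ and $|g_i|\ge\delta|g|$. Thus $\xi\cdot b=\sum_i|\xi_i||b_i|$, and only such indices contribute. Since $N_K^*(\xi)=1$, the claim follows.

(b) Let $v\ne0$ and $r=Dv$. Obtain $\tilde v$ from $v$ by reversing the sign of each coordinate with $D_{ii}<0$. Then $|\tilde v-v|\le2\delta|r|$, and $r_i\tilde v_i>0$ whenever $r_i\ne0$.

Let $v'$ attain the maximum defining $N_K^*(\tilde v)$. A positive multiple of $\tilde v$ is a subgradient of $N_K$ at $v'$. By (6), $v'\cdot r\ge\delta_1|r|$, with $\delta_1>0$ independent of $\delta$. Therefore
$$N_K^*(\tilde v+Kr)\ge N_K^*(\tilde v)+\delta_1|r| .$$
Replacing $\tilde v$ by $v$ costs $O(\delta|r|)$, which proves (b) for small $\delta$. ∎

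**Lemma 12 (Deterministic bounds).** *Let $K\succ0$ on a compact set $\Omega$. Suppose $|\theta_0-\theta_*|\le2\eta$ and $\theta_0,\dots,\theta_{k-1}\in\Omega$. Then $|g_j|\lesssim\eta$ for $j\le k$, and*
$$\sum_{j<k}b_j\cdot g_j\lesssim\eta^2+\tau_k.\tag{7}$$
*Over any $t$ consecutive steps before $k$,*
$$\sum|b_j|^2\lesssim\eta^2(1+t/T),\qquad\sum|b_j|\le o(1)\,(1+t/T).\tag{8}$$
*The same holds for $\ell(z)=1+|z|$, with $T=1$.*

*Proof.* First consider steps with $|g_j|\le A\eta$, for a fixed $A$. Then $|z_j|\le AC$, so
$$|g_j|^2/T\lesssim b_j\cdot g_j\lesssim\eta^2/T .$$
Let $V_j=g_j^\top K_j^{-1}g_j$. By (5),
$$V_{j+1}-V_j=b_j^\top K_jb_j-2b_j\cdot g_j+O(|b_j||g_j|^2+|b_j|^3).$$
Here $|b_j||g_j|^2\lesssim\eta\sqrt T\,(|b_j|^2+|g_j|^2/T)$. Using (4), we get
$$V_{j+1}-V_j=(1+o(1))\,b_j^\top K_jb_j-(2+o(1))\,b_j\cdot g_j.\tag{9}$$
Summing (9) gives (7) and the first bound in (8). The second bound follows by Cauchy–Schwarz and (4).

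It remains to bound $\alpha_j=N_{K_j}(g_j)$. Choose $A_1$ so large that:

- $\alpha_0\le A_1\eta$;
- $\alpha_j\ge A_1\eta$ implies $|b_j|\le\delta|g_j|$;
- a step from $\alpha_j\le3A_1\eta$ increases $\alpha_j$ by at most $A_1\eta$.

Suppose $j_2\le k$ is the first index with $\alpha_{j_2}>3A_1\eta$. Let $j_1-1$ be the last earlier index at which $\alpha_j\le A_1\eta$. Then $\alpha_{j_1}\le2A_1\eta$.

For $j_1\le j<j_2$, every coordinate with $|g_{j,i}|\ge\delta|g_j|$ has $|z_{j,i}|\asymp C$, and hence $|b_{j,i}|\asymp\eta/T$. Lemma 11(a) and (5) give
$$\alpha_{j+1}\le\alpha_j-\eta/(cT)+c\eta|b_j|.$$
The bounds (8) hold before $j_2$ by the first part of the proof. Summing gives $\alpha_{j_2}\le\alpha_{j_1}+o(\eta)$, a contradiction. ∎

## B Proofs of results for general networks

### B.1 Proof of the Harnack inequality (Theorem 9)

Fix $k$ and an affine $n$-plane $\Pi$ parallel to the row space of $J(\theta_*)$. Let $\Xi$ be the map $\theta_0\mapsto z_k$ on $\Pi\cap E_k(m+1)$. By admissibility, Lemma 12 applies to these trajectories. We show that short segments lift under $\Xi$ with a bounded change of Jacobian.

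**Step 1: backward contraction.** Put $D_j=-C\,\mathrm{diag}\,\psi'(z_j)$ for $j<k$. Since $|z_j|\lesssim C$ and $\zeta_j\gtrsim\zeta_*$, every diagonal entry has modulus $\gtrsim1/T$. Negative entries come from bounded coordinates of $z_j$, so they have modulus $\gtrsim C\zeta_*^{q-1}\to\infty$.

By Lemma 11(b), $W_j=(I+K_jD_j)^{-1}$ exists, and
$$N^*_{K_j}(W_jv)+\delta|D_jW_jv|\le(1+c|b_j|)\,N^*_{K_{j+1}}(v).\tag{10}$$
The second term on the left is $\gtrsim N^*_{K_j}(W_jv)/T$. With (8), this gives
$$\|W_j\cdots W_{l-1}\|\lesssim e^{-(l-j)/(cT)},\qquad\max_l\sum_{j<k}|b_j|\,e^{-|l-j|/(cT)}=o(1).\tag{11}$$

**Step 2: tangent planes.** Let $Y_j$ be the derivative of $\theta_j$ along $\Pi$, and let $J^\dagger=J^\top K^{-1}$. When $J_jY_j$ is invertible, write
$$U_j=Y_j(J_jY_j)^{-1}=J_j^\dagger+S_j,\qquad J_jS_j=0 .$$
The matrix $S_0$ is a $C^1$ function of $\theta_0$, and $S_0=O(\eta)$.

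The Jacobian of the GD map is $I+J_j^\top D_jJ_j+H_j$, where $H_j=-\sum_ib_{j,i}\nabla^2G_i(\theta_j)$. Since $D_jW_j=K_j^{-1}(I-W_j)$,
$$Y_{j+1}(J_jY_j)^{-1}W_j=J_j^\dagger+S_jW_j+H_jU_jW_j=:B_j .$$
Set $F_j=(J_{j+1}-J_j)B_j+J_jH_jU_jW_j$, so that $J_{j+1}B_j=I+F_j$. Then
$$J_{j+1}Y_{j+1}=(I+F_j)W_j^{-1}J_jY_j,\qquad S_{j+1}=S_jW_j+\mathcal E_j,$$
where $\mathcal E_j=B_j(I+F_j)^{-1}-J_{j+1}^\dagger-S_jW_j$.

These formulas express $F_j$ and $\mathcal E_j$ as fixed $C^1$ functions of $(\theta_j,b_j,W_j,S_j)$. While $\|S_j\|\le1$, both functions and their derivatives in $S_j$ are $O(|b_j|)$. Iterating the recursion for $S_j$ and using (11) shows inductively that $\|S_j\|=o(1)$ and that $J_jY_j$ is invertible for all $j\le k$. Thus $\Xi$ is a local diffeomorphism.

Now move $\theta_0$ along a curve in $\Pi\cap E_k(m+1)$. Denote derivatives by dots, and put $v_j=\dot z_j$. Then
$$v_j=W_j(I+F_j)^{-1}v_{j+1},\qquad\dot\theta_j=\sigma U_jv_j,\qquad\dot b_j=-\sigma D_jv_j .$$
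By (10),
$$N^*_{K_j}(v_j)+\delta|D_jv_j|\le(1+c|b_j|)\,N^*_{K_{j+1}}(v_{j+1}).$$
Iterating this inequality, and then summing it, gives for $j\le l\le k$
$$|v_j|\lesssim e^{-(l-j)/(cT)}|v_l|,\qquad\sum_{j<l}|D_jv_j|\lesssim|v_l|.\tag{12}$$

It follows that
$$\sum_{j<k}\frac{|D_jv_j|}{C\zeta_j^q}\lesssim\frac{|v_k|}{\varrho_k\log C}.\tag{13}$$
For the terms with $j\ge k-L$, use (12) and the definition of $\varrho_k$. The earlier terms total at most $C^{O(1)}e^{-L/(cT)}|v_k|$, and this coefficient is smaller than any power of $1/C$.

**Step 3: distortion.** Write $D_{j,i}$ for the diagonal entries of $D_j$, and let
$$d_j=\sum_i\frac{|\dot D_{j,i}|}{1+|D_{j,i}|}=\sum_i\frac{C|\psi''(z_{j,i})|}{|D_{j,i}|(1+|D_{j,i}|)}\,|D_{j,i}v_{j,i}| .$$
For large $|z_{j,i}|$, the last fraction is $\lesssim(|z_{j,i}|+C|z_{j,i}|^{a-1})^{-1}\le1/R$. For bounded $z_{j,i}$, it is $\lesssim1/(C\zeta_j^{2q-2})\le1/(C\zeta_j^q)$.

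Put $\Gamma_j=|\dot\theta_j|+|\dot b_j|+d_j$ and $\Gamma=|\dot\theta_0|+\sum_{j<k}\Gamma_j$. By (4), (12) and (13),
$$\Gamma\lesssim(\sigma T+1/\varrho_k)|v_k|\lesssim|v_k|/\varrho_k .$$

The matrices $W_jK_j$ and $W_jK_jD_j=I-W_j$ are bounded, so $\|W_jK_j\dot D_j\|\lesssim d_j$. The matrix $D_jW_j$ is bounded too. Hence both
$$\dot W_j=-W_j\dot K_jD_jW_j-W_jK_j\dot D_jW_j$$
and
$$\tfrac{d}{dt}\log|\det W_j^{-1}|=\mathrm{tr}(\dot K_jD_jW_j)+\mathrm{tr}(W_jK_j\dot D_j)$$
are $O(\Gamma_j)$. It follows that
$$\|\dot F_j\|+\|\dot S_{j+1}-\dot S_jW_j\|\lesssim|b_j|\|\dot S_j\|+\Gamma_j .$$
Iterate this recursion for $\dot S_l$, multiply by $|b_l|$, and sum over $l<k$. By (11), the sum $\Sigma=\sum_{l<k}|b_l|\|\dot S_l\|$ satisfies $\Sigma\le o(1)(\Sigma+\Gamma)$, so $\Sigma\le\Gamma$.

Since $\det D\Xi=\sigma^{-n}\det(J_0Y_0)\prod_{j<k}\det\big((I+F_j)W_j^{-1}\big)$, we obtain
$$\Big|\frac d{dt}\log|\det D\Xi|\Big|\lesssim\frac{|v_k|}{\varrho_k}.\tag{14}$$

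**Step 4: lifting.** Let $\theta_0\in\Pi\cap E_k(m,\rho)$ with $\Xi(\theta_0)=z$. Lift the segment $z+t(z'-z)$, $0\le t\le1$, for as long as the lift stays in $E_k(m+1,\rho)$. Along the lift, $|v_k|\le A\rho$ and $\varrho_k\asymp\rho$. By (12),
$$|\dot\theta_0|\lesssim\sigma R=o(\eta),\qquad|\dot\tau_k|\lesssim\eta\sigma R=o(1).$$
For $j<k$ and almost every $t$, (13) gives
$$|\dot\zeta_j|/\zeta_j\lesssim|D_jv_j|/(C\zeta_j^q)\lesssim1/\log C .$$
So each $\zeta_j$, and hence $\varrho_k$, changes by a factor $1+o(1)$.

The lift therefore stays in $E_k(m+\frac12,\rho)$. The closure of this set is a compact subset of $E_k(m+1,\rho)$, because the GD map is continuous where no residual lies in $Z$. Thus the lift extends to $t=1$.

By uniqueness of lifts, we obtain an injection from $\Xi^{-1}(z)\cap E_k(m,\rho)$ into $\Xi^{-1}(z')\cap E_k(m+1,\rho)$. By (14), it changes $|\det D\Xi|$ by a bounded factor. By the area formula, the image under $\Xi$ of Lebesgue measure on $\Pi\cap E_k(m,\rho)$ has density $\sum|\det D\Xi|^{-1}$, summed over the preimages of $z$. The claimed inequality therefore holds for each $\Pi$ and $k$. Integrating over $\Pi$ and summing over $k$ completes the proof. ∎

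We use two consequences. Translating in one coordinate and integrating out the others shows that the marginals $\pi^i_{m,\rho}$ satisfy the same inequality. Also, for every cube $Q$ of the grid $R\mathbb Z^n$ and every $\varphi\ge0$,
$$\int_Q\varphi\,d\mu_{m,R}\lesssim\mu_{m+1,R}(Q)\,R^{-n}\int_Q\varphi\,dz.\tag{15}$$

### B.2 Proof that irregular steps are negligible (Proposition 10)

*Part 1.* For $|s|\le AR$, Theorem 9 and (3) give
$$M\,\pi^i_{m,R}(s)\lesssim\int_0^R\psi^2\,\pi^i_{m+1,R}\lesssim\eta^{-2}.$$

*Part 2.* Let $\omega(s)=\mathrm{dist}(s,Z)^{-p}$ when this distance is below $\bar\zeta$, and $\omega(s)=0$ otherwise. Put
$$\mathcal W_m=\sum_i\int\omega(z_i)\,d\mu_m .$$
We bound $\mathcal W_m$ and $\mathcal B_m$ in terms of each other.

Since $p<1$, the function $\omega$ is integrable. By Part 1, the measure $\mu_{m,R}$ contributes $O(\nu)$ to $\mathcal W_m$.

Now let $\rho\le R/2$. Within distance $\min(\rho,\bar\zeta)$ of a point of $Z$, Theorem 9 bounds $\pi^i_{m,\rho}$ by a constant times the average of $\pi^i_{m+1,\rho}$ over that interval. Elsewhere $\omega\le\rho^{-p}$. Since $|\psi|\gtrsim1$ on the support of $\omega$,
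$$\int\omega(z_i)\,d\mu_{m,\rho}\lesssim(1+\rho^{-p})\int|\psi|^2d\mu_{m+1,\rho}.$$
Summing over $\rho$ and $i$ gives
$$\mathcal W_m\lesssim\nu+\mathcal B_{m+1}.\tag{16}$$

Conversely, let $\theta_0\in E_k(m)$ and $\varrho_k<R$. Then $\varrho_k=C\zeta_j^q/\log C$ for some $j\in[k-L,k)$. From $\varrho_k<R$ we get $\zeta_j\le C^{-\varepsilon}$. From $\zeta_j\gtrsim\zeta_*$ and $(q-1)\beta'<1$ we get $\varrho_k\ge C^\varepsilon\zeta_j$. Hence
$$1+\varrho_k^{-p}\le2C^{-p\varepsilon}\zeta_j^{-p}\le2C^{-p\varepsilon}\sum_i\omega(z_{j,i}).$$
For a fixed $j$, (8) shows that the sum of $|\psi(z_k)|^2+T^{-1}$ over all such $k$ is $O(\log^2C)$. Since $E_k(m)\subset E_j(m)$, we obtain, with a smaller $\varepsilon$,
$$\mathcal B_m\lesssim C^{-\varepsilon}\mathcal W_m.\tag{17}$$

We also need a crude bound. The derivation of (16) uses only the $|\psi|^2$ part of $\mathcal B_{m+1}$. That part is at most $C^{O(1)}$, by (3) and $\varrho_k\ge C^{-O(1)}$, with an exponent independent of $m$. So $\mathcal W_m\le C^{O(1)}$.

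By (16) and (17), $\mathcal W_m\lesssim\nu+C^{-\varepsilon}\mathcal W_{m+1}$. Since $\nu\ge C^{-O(1)}$, a fixed number of iterations gives $\mathcal W_m\lesssim\nu$. Then (17) gives the bound on $\mathcal B_m$.

Let $\theta_0\in\mathcal X_m$, and take the first $k$ with $\zeta_k\le\zeta_*/s_m$. Then $\theta_0\in E_k(m)$ and $\sum_i\omega(z_{k,i})\gtrsim\zeta_*^{-p}$. Hence
$$\mathrm{vol}(\mathcal X_m)\lesssim\nu\zeta_*^p=\nu\eta^2C^{\beta-p\beta'} .$$
This proves Part 2, since $p\beta'>\beta$ and $\nu\eta^2=1/M\lesssim1$.

*Part 3.* We count three kinds of steps.

- Irregular steps have total mass at most $T\mathcal B_m$.
- Regular steps with $|z_{k,1}|\le R$ have mass $O(\nu R)$, by Part 1.
- Steps with $|z_{k,1}|>R$ have $|\psi(z_k)|\gtrsim1/T$, so their mass is $O(T^2\eta^{-2})$ by (3).

Thus $\mu_m(\mathbb R^n)\le C^{O(1)}$. In particular, $\tau_k$ reaches $s_m\tau$ for almost every $\theta_0\in E_0(m)\setminus\mathcal X_m$. This gives $\int|\psi|^2d\mu_m\asymp\eta^{-2}$. Irregular steps contribute at most $\mathcal B_m=o(\eta^{-2})$ to this integral. ∎

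### B.3 Proofs of the transition and the catapult law

For $\theta_0\in E_0(0)\setminus\mathcal X_0$, the measure $\mu_0$ counts exactly the steps $k<k_*$. For $\theta_0\in\mathcal X_0$, it counts a subset of them. In all cases $\sum_{k<k_*}|b_k|^2\lesssim1$, so $\mathcal I\lesssim1$.

**Proof of Theorem 5, upper bounds.** For a large integer $A$, let $\mathcal F=\{z:\min_i|z_i|>AR\}$. By Proposition 10, $\mu_{m,R}(\mathcal F^c)\lesssim\nu R$. The average of $|\psi|$ over any grid interval is $O(R^{a-1})$. So (15) gives, for $i\ne l$,
$$\int_{\mathcal F^c}|\psi(z_i)\psi(z_l)|\,d\mu_{m,R}\lesssim\nu R^{2a-1}.\tag{18}$$

On $\mathcal F$ we use descent. By (5), $z_{k+1}-z_k=-C(K_k+O(\eta))\psi(z_k)$. If $z_k\in\mathcal F$ and $A$ is large, this step has length at most $AR/2$. Each coordinate then stays in a tail where $\ell$ is concave, and
$$f(\theta_{k+1})-f(\theta_k)\le-C|\psi(z_k)|^2/c .$$
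At any other step, Hölder continuity bounds the increase of $f$ by $c\,C^a|\psi(z_k)|^a$. Also $f(\theta_0)-\min f\lesssim C^a$. Telescoping along each trajectory gives
$$\int_{\mathcal F}|\psi|^2d\mu_m\lesssim T^{-1}+T^{-1}\int_{\mathcal F^c}|\psi|^a\,d\mu_m .$$
Irregular steps contribute $O(\mathcal B_m)$ to the right side. By (15) and Jensen's inequality, regular steps contribute $O(T^{-1}\nu R\cdot R^{a(a-1)})=O(\nu R^{2a-1})$. Therefore
$$\int_{\mathcal F}|\psi|^2d\mu_m\lesssim T^{-1}+\nu R^{2a-1}+\nu C^{-\varepsilon}.\tag{19}$$
Combining (18), (19), and the bounds on $\mathcal B_0$ and $\mathcal X_0$ gives
$$\mathbb E\,\mathcal I\lesssim R^{2a-1}/M+C^{-\varepsilon}.$$
This proves the theorem for $a\le1/2$.

**Proof of Theorem 5, lower bound.** Let $a>1/2$, and let $Q'=[-A'R,A'R]^n$ for an integer $A'\ge1$. If $z_k\notin Q'$, then
$$b_k\cdot g_k\gtrsim\eta\sigma(A'R)^a=A'^a\eta^2R^{2a-2}.$$
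By (7), $\mu_0(\mathbb R^n\setminus Q')\lesssim A'^{-a}\eta^{-2}R^{2-2a}$. The average of $\psi^2$ over any grid interval is now $O(R^{2a-2})$. So (15) gives
$$\int_{\mathbb R^n\setminus Q'}|\psi|^2d\mu_{-1,R}\le cA'^{-a}\eta^{-2},$$
with $c$ independent of $A'$. By Proposition 10(3), we can fix $A'$ so that
$$\int_{Q'}|\psi|^2d\mu_{-1,R}\gtrsim\eta^{-2}.\tag{20}$$
The Lebesgue integrals of $|\psi|^2$ and of $|\psi(z_1)\psi(z_2)|$ over $Q'$ both have order $R^{n+2a-2}$. Theorem 9 therefore turns (20) into $\int|\psi(z_1)\psi(z_2)|\,d\mu_{0,R}\gtrsim\eta^{-2}$. Hence $\mathbb E\,\mathcal I\gtrsim1$. ∎

**Proof of Theorem 4.** The bound on $G$ is Lemma 12. The bound on $k_*$ follows from Proposition 10 and Markov's inequality.

Since $|\theta_{k+1}-\theta_k|\asymp\eta\max_i|\psi(z_{k,i})|$, it suffices to count the steps with $\max_i|\psi(z_{k,i})|>t$. Suppose $t$ is at most a small constant and at least a small power of $1/C$. Then the set $\{|\psi|>t\}$ lies in $[-R,R]$ and has length $\asymp t^{-1/(1-a)}$.

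For the upper bound, regular steps contribute $O(\nu t^{-1/(1-a)})$ by Proposition 10(1). Irregular steps and trajectories in $\mathcal X_0$ contribute at most
$$c\,t^{-2}\big(\mathcal B_0+\eta^{-2}\mathrm{vol}(\mathcal X_0)\big)\lesssim\nu\,t^{-2}C^{-\varepsilon}.$$
This is $O(\nu)$ when $t\ge C^{-\varepsilon/2}$.

For the lower bound, we claim that for some $i$ and some fixed $A$,
$$\int_{-AR}^{AR}\psi^2\,\pi^i_{-1,R}\gtrsim\eta^{-2}.$$
For $a>1/2$ this follows from (20). For $a\le1/2$, estimate (19) and the bound $\mu_{-1,R}(\mathcal F^c)\lesssim\nu R$ show that
$$\sum_i\int_{\{|z_i|>AR\}}\psi(z_i)^2\,d\mu_{-1,R}=o(\eta^{-2}),$$
so the claim follows from Proposition 10(3). Estimates (19) and (20) do not require $n\ge2$.

Thus $\pi^i_{-1,R}\gtrsim\nu$ somewhere in $[-AR,AR]$. By Theorem 9, $\pi^i_{0,R}\gtrsim\nu$ throughout $[-R,R]$. Integrating over $\{|\psi|>t\}$ finishes the proof. ∎

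### B.4 Proof of balancing (Corollary 6)

For fixed $b$, differentiate the identity $\nabla\Phi\cdot J^\top b=0$ in the direction $J^\top b$. This gives
$$\nabla^2\Phi[J^\top b,J^\top b]=-\tfrac12\nabla\Phi\cdot\nabla(b^\top Kb).$$
Taylor's formula now yields (2). After summation, the off-diagonal terms total $O(\mathcal I)$ and the remainders total $O(\eta)$. Theorem 5 completes the proof. ∎

### B.5 Proof of admissibility (Proposition 3)

We use the following case of Whitney's extension theorem (Stein, 1970, Chapter VI). Let $\xi$ be a covector field on a compact subset of $\mathbb R^P$ with
$$|\xi(\theta)-\xi(\theta')|\le c|\theta-\theta'|,\qquad|\xi(\theta)(\theta'-\theta)|\le c|\theta-\theta'|^2 .$$
Then some function with Lipschitz gradient vanishes on that set and has differential $\xi$ there.

Complete $G$ to a $C^3$ coordinate system $(G,s)$ centered at $\theta_*$, and let $\Omega$ be a small closed coordinate cube. For each coordinate $s_r$ we construct a function $\phi$ with Lipschitz gradient such that, in $\Omega$,
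$$\phi=s_r\ \text{ on }\{G=0\},\qquad\lambda_i:=\nabla\phi\cdot\nabla G_i=0\ \text{ on }\{G_i=0\}\quad\text{for each }i .$$

Let $\Omega_S=\Omega\cap\{G_i=0\text{ for }i\in S\}$. Start from $\phi=s_r$ and use descending induction on $t=n,\dots,1$. Assume that $\lambda_i=0$ on $\Omega_S$ whenever $i\in S$ and $|S|=t+1$. This is vacuous for $t=n$.

On each $\Omega_S$ with $|S|=t$, define
$$\xi=-\sum_{i\in S}(K_{SS}^{-1}\lambda_S)_i\,dG_i .$$
This field is Lipschitz and annihilates the directions tangent to $\Omega_S$. It vanishes on $\Omega_{S\cup\{l\}}$, so it is $O(|G_l|)$ for every $l\notin S$. If $\theta$ and $\theta'$ lie in different sets $\Omega_S$, both values of $\xi$ are therefore $O(|\theta-\theta'|)$.

Whitney's conditions thus hold on the union of these sets, in the coordinates $(G,s)$. Adding the extension to $\phi$ gives the induction claim for $t$, and leaves $\phi$ unchanged on $\{G=0\}$.

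The final function satisfies $|\lambda_i|\lesssim|G_i|$. Since $b_{k,i}g_{k,i}\ge0$,
$$|\phi(\theta_{k+1})-\phi(\theta_k)|\lesssim b_k\cdot g_k+|b_k|^2 .$$
Also $|\phi-s_r|\lesssim|G|$. By Lemma 12, $|\theta_k-\theta_*|\le c(\eta+\tau_k)$ up to and including the first exit from $\Omega$, with $c$ independent of $\tau$. For small $\tau$, no exit can occur while $\tau_k\le2\tau$. ∎

## C Proofs of results for diagonal networks

### C.1 Proof of sparse recovery (Theorem 7)

The parametrization used here is the time-varying mirror map of Even et al. (2023). In this proof, $c_0$ denotes constants that do not depend on $\tau$.

Put $r_k=X^\top b_k$, so $|r_k|\lesssim\eta$. One GD step multiplies $x\pm y$ coordinatewise by $1\mp r_k$. Define, coordinatewise,
$$\Delta=|x^2-y^2|,\qquad\chi=\log\Big|\frac{x+y}{x-y}\Big|,\qquad\text{so that}\quad w=\tfrac12\Delta\sinh\chi .$$
While $\tau_k\le2\tau$, we have
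$$\Delta_{k,j}=\Delta_{0,j}\,e^{-Q_{k,j}},\qquad0\le Q_{k,j}=\sum_{t<k}r_{t,j}^2+o(1),\qquad\chi_k=\chi_0-2X^\top\sum_{t<k}b_t+o(1).\tag{21}$$

Fix any $\hat w$ with $X\hat w=u$, and suppose $|g_k|\le1$. Let $w'=\hat w+X^\top(XX^\top)^{-1}g_k$. Then $X(w_k-w')=0$ and $\|w'\|_1\le c_0$, so (21) gives
$$\chi_k\cdot(w_k-w')\le c_0(1+\|w_k\|_1).$$
The numbers $\chi_{k,j}$ and $w_{k,j}$ have the same sign. From $\log(2s)\le\operatorname{arsinh}s\le\log(1+2s)$, we get
$$Q_{k,j}+\log|w_{k,j}|-c_0\le|\chi_{k,j}|\le Q_{k,j}+\log(1+|w_{k,j}|)+c_0 .$$
Insert these bounds in the previous inequality. Since $s\log s$ grows faster than any linear function, we obtain
$$\sum_j(1+Q_{k,j})|w_{k,j}|\le\sum_jQ_{k,j}|w'_j|+c_0.\tag{22}$$

*Admissibility.* We have $Q_{k,j}\le2n\tau+1$. By (21) and (22), the conditions $\tau_k\le2\tau$ and $|g_k|\le1$ place $\theta_k$ in a fixed compact set $\Omega$ on which every $\Delta_j$ is positive. On $\Omega$,
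$$K=X\,\mathrm{diag}(x^2+y^2)X^\top\succ0 .$$
Lemma 12 then gives $|g_{k+1}|\lesssim\eta$, so $|g_{k+1}|\le1$. Induction on $k$ proves that $\tau$ is admissible.

*Recovery.* Every entry of $X$ has square one, so for $k\le k_*$,
$$|Q_{k,j}-\tau_k|\le\mathcal I+o(1).$$
By Theorems 4 and 5, with probability tending to one we have $k_*\le C^{O(1)}$ and $\mathcal I=o(1)$. This gives the formula for $\Delta_{k,j}$. Taking $\hat w=\bar w$ in (22) gives
$$\tau_k\|w_k\|_1\le\tau_k\|\bar w\|_1+c_0 .$$

Finally, the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints (Hoffman, 1952). If $\bar w$ is unique, apply this to $\{w:Xw=u,\ \|w\|_1\le\|\bar w\|_1\}=\{\bar w\}$. The result is $|w_k-\bar w|\le c_0/\tau_k$ for small $\sigma$. ∎

### C.2 Proof of no sparse recovery (Proposition 8)

The proofs of (21), (22) and admissibility apply to this loss as well. Here $b_k\in\{\pm\eta\}^3$ and $XX^\top=4I$.

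Suppose $|w_k-\bar w|\le\delta$ for all $k\le k_*$ with $\tau_k\ge\tau'$. This stretch consists of $t$ steps, where $3t\eta^2=\tau-\tau'+o(1)$. The sums below run over this stretch, and the constants in $O(\cdot)$ are absolute once $\eta$ is small.

Each $\Delta_j$ decreases, and $x_j^2+y_j^2=(\Delta_j^2+4w_j^2)^{1/2}$. Hence
$$K_k=2\,\mathbf 1\mathbf 1^\top+O(\delta),\qquad g_{k+1}=g_k-2(\mathbf 1\cdot b_k)\mathbf 1+O(\delta\eta).\tag{23}$$
Summing (9) gives
$$\sum b_k\cdot g_k=\sum(\mathbf 1\cdot b_k)^2+O(\delta t\eta^2),$$
and in particular $\sum|g_k|=O(t\eta)$. Let $\bar g_k$ be the mean of the three coordinates of $g_k$. Summing the increments of $\bar g_k^2$, computed from (23), gives
$$\sum\bar g_k\,(\mathbf 1\cdot b_k)=\sum(\mathbf 1\cdot b_k)^2+O(\delta t\eta^2).$$
Subtracting the two identities,
$$\sum_k\sum_{i<l}(b_{k,i}-b_{k,l})(g_{k,i}-g_{k,l})=O(\delta t\eta^2).\tag{24}$$
Every term in (24) is nonnegative.

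Call a step *mixed* if $b_k\ne\pm\eta\mathbf 1$. By (24), only $O(\delta t)$ mixed steps have $\max_ig_{k,i}-\min_ig_{k,i}>\eta$. At any other mixed step, $|g_{k,i}|\le\eta$ for all $i$, and $\mathbf 1\cdot b_k=\pm\eta$. By (23), during the next nine steps the residuals alternate between $\mp2\eta$ and $\pm4\eta$, up to an error $\eta+O(\delta\eta)$. None of these nine steps is mixed. For small $\delta$, at most $t/8$ steps are therefore mixed.

We have $r_{k,1}^2=9\eta^2$ at an unmixed step and $r_{k,1}^2=\eta^2$ at a mixed one. At every step $|r_k|^2=12\eta^2$. Hence, at time $k_*$,
$$Q_1\ge8t\eta^2-o(1),\qquad Q_2+Q_3+Q_4\le4t\eta^2+4\tau'+o(1).$$
Apply (22) with $\hat w=(0,1,1,1)$. It gives
$$8(1-\delta)\,t\eta^2\le4t\eta^2+4\tau'+c_0 .$$
This is false when $\delta<1/4$ and $\tau$ is large. ∎
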